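# Locating the Spurious Peaks of Nonnegative Laplace Inversion Using Pfaffians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact law of the spurious peaks that white noise creates when a Laplace-type Fredholm integral is inverted under a nonnegativity constraint, as is done for an echo train in nuclear magnetic resonance. For pure noise, the peaks form a Pfaffian point process with an explicit kernel. Away from the ends of the fitting range they have density $(\pi+2)/(4\pi^2)$ in logarithmic relaxation time, or about $0.30$ per decade, and each end carries a peak with probability exactly $1/4$. They repel quadratically, and their number satisfies a central limit theorem. If the true spectrum consists of finitely many lines inside the range, then as the noise level tends to zero the spurious peaks converge to this same process, whatever the number, positions, and weights of the lines. We also show that the law persists in the limits of weak Tikhonov regularization and of densely, randomly sampled echo trains.

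**Keywords:** Fredholm integral; nuclear magnetic resonance; nonnegative least squares; spurious peaks; Pfaffian point process

## 1. Introduction

We describe the peaks that noise adds to a relaxation spectrum computed under a nonnegativity constraint. In nuclear magnetic resonance (NMR), each peak is read as a compartment of the sample, so it matters how many false ones to expect and where they fall.

Cloninger, Czaja, Bai, and Basser [5] study the discretized Fredholm integral

$$M=K_1FK_2'+E, \tag{1.1}$$

where $F\ge0$ is the spectrum, $E$ is Gaussian white noise, $K_1$ has nonnegative entries, and $K_2$ samples $e^{-\tau/y}$ at equally spaced times $\tau$. They recover a compressed form of $M$ from a random subset of its entries, and then follow [18] in solving

$$\widehat F=\arg\min_{F\ge0}\|M-K_1FK_2'\|_F^2+\alpha\|F\|_F^2. \tag{1.2}$$

Their theorem bounds the error in the recovered data, while their simulations are judged by the peaks of $\widehat F$. Since the kernels are smooth, spectra with different numbers of peaks can produce almost the same data. This suggests a question: *what is the distribution of the peaks that are due to the noise alone?*

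We answer it for the Laplace factor $K_2$. Each row of $M$, and each nonnegative combination of rows, is an echo train, that is, a nonnegative mixture of exponentials in white noise. Our results concern the inversion of such a train. They do not give the law of the joint two-dimensional fit. The answer has three parts.

1. *Pure noise.* The peaks of the nonnegative least squares fit form a Pfaffian point process, and we compute its kernel (Theorem 2.6).
2. *Signal and noise.* For every line spectrum inside the fitting range, the spurious peaks converge to that process as the noise vanishes (Theorem 2.7). Their masses shrink with the noise, but their number does not tend to zero.
3. *Regularized and incomplete data.* The same peaks appear when $\alpha$ is small, and the same law governs a dense train from which a fixed fraction of the echoes is kept (section 4).

The sensitivity of nonnegative fits to noise is a familiar problem in relaxometry; see [4] for a recent treatment. The closest theory concerns the atoms of nonparametric mixture estimators. Lindsay [11] bounded their number by the sample size, and Polyanskiy and Wu [14] obtained logarithmic bounds for Gaussian and related mixtures. Exact descriptions are available for monotone fits, through the concave majorant of Brownian motion [9]. For a smooth kernel we know of no earlier exact law for the atoms, nor an exact constant for their mean number.

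Our starting point is the work of Matsumoto and Shirai [12] on the real Gaussian power series. They proved a Pfaffian formula for its sign correlations, using a conditioning property that goes back to Peres and Virág [13] in the complex case. They also showed that its real zeros form a Pfaffian process. The process found here is a different one. Its points are the contact points of a residual that depends nonlinearly on the whole noise path. In our coordinates, the zeros in [12] have density $1/(2\pi)$ and repel linearly.

Section 2 states and proves the two main theorems, assuming a key lemma about grids. Section 3 computes the number and spacing of the peaks. Section 4 treats regularization and subsampling, and section 5 concludes. The key lemma is proved in Appendix A.

## 2. Peak locations using Pfaffians

### 2.1. Background for nonnegative least squares

Consider an infinite echo train with spacing $t_E$. The column of $K_2$ for relaxation time $y$ is $(p^j)_{j\ge1}$, where $p=e^{-t_E/y}$. Write $p=\tanh(u/2)$, so that $u=\log(2y/t_E)+O(t_E^2/y^2)$ is essentially the logarithm of the relaxation time. The normalized columns $e_u=\operatorname{sech}(u/2)\,(p^{j-1})_{j\ge1}$ satisfy

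$$G(u,v):=\langle e_u,e_v\rangle=\operatorname{sech}\frac{u-v}{2}.$$

The data are $\int e_u\,d\mu_0(u)+\sigma E$, where $\mu_0$ is a finite nonnegative measure, $\sigma>0$, and $E$ has independent standard normal entries. Pairing the data with $e_u$ gives

$$Y=G\mu_0+\sigma X,\qquad X(u)=\langle E,e_u\rangle,\qquad G\mu(u)=\int G(u,v)\,d\mu(v).$$

The process $X$ is Gaussian with covariance $G$, and its paths are real analytic on $\mathbb R$. It is stationary, so we may translate the fitting range to $I=[0,L]$. We assume that $\mu_0$ is supported in $I$. The spectral density of $X$ is positive, so any finite collection of distinct values and derivatives of $X$ has a nonsingular covariance matrix.

After dropping the term that does not depend on $\mu$, least squares becomes the minimization of

$$\Phi(\mu)=\frac12\iint G\,d\mu\,d\mu-\int Y\,d\mu \tag{2.1}$$

over finite nonnegative measures on $I$. This functional is weakly continuous. It is strictly convex because the spectral density is positive, and its sublevel sets have bounded mass because $G\ge\operatorname{sech}(L/2)$ on $I^2$. Hence there is a unique minimizer $\widehat\mu$, and every minimizing sequence converges weakly to it. The minimizer is characterized by

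$$r:=Y-G\widehat\mu\le0\ \text{ on } I,\qquad r=0\ \text{ on }\operatorname{supp}\widehat\mu. \tag{2.2}$$

We call $\mathcal P=\operatorname{supp}\widehat\mu$ the set of *peaks*. Finite sets are said to *converge* if their cardinalities eventually equal that of the limit and their ordered points converge.

**Definition 2.1.** A function $r\in C^2(I)$ is *nondegenerate* if $r\le0$, it has finitely many zeros, $r''<0$ at each interior zero, and $r'\ne0$ at each zero that is an endpoint.

We shall use the following consequence repeatedly.

**(S)** The zeros $z$ of a nondegenerate $r$ have arbitrarily small disjoint interval neighborhoods $U_z\subset I$ with the following property. Every function sufficiently close to $r$ in $C^2$ is negative outside $\bigcup U_z$. On $U_z$ it is strictly concave if $z$ is interior, and strictly decreasing away from $z$ if $z$ is an endpoint.

**Lemma 2.2.** *Almost surely, the residual $r$ in (2.2) is nondegenerate and its zero set is $\mathcal P$.*

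*Proof.* If $r$ vanished on all of $I$, analyticity would give $\sigma X=G(\widehat\mu-\mu_0)$ on $\mathbb R$, so $X$ would tend to zero at infinity. This has probability zero, since each $X(u)$ is standard normal. Thus $r$ has finitely many zeros.

Suppose that $m$ of them are interior and $m'$ are endpoints. The interior positions and the masses of $\widehat\mu$ at all the zeros are $2m+m'$ parameters. They satisfy $2m+m'$ equations: $r=0$ at every zero, and $r'=0$ at the interior ones. A failure of nondegeneracy adds an equation, and a zero of mass $0$ removes a parameter.

In either case, a smooth Gaussian field with more components than parameters has a zero. Its density is locally bounded, since its covariance is that of distinct values and derivatives of $\sigma X$. By Bulinskaya's lemma [1, Proposition 6.11], a $C^1$ random field with these two properties almost surely has no zero in a given compact parameter set. Countably many such sets cover all cases. ∎

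For odd $n\ge3$, let $h=L/(n-1)$ and $u_i=(i-1)h$. Let $S_n\subset\{1,\dots,n\}$ index the support of the minimizer of $\Phi$ over measures on this grid. A peak may occupy two adjacent grid points, as it does for the Lasso on thin grids [7]. We count it once by setting

$$\mathcal P_n=\{u_i:\ i\in S_n,\text{ and either } i=1\text{ or } i+1\notin S_n\}.$$

**Lemma 2.3.** *Almost surely $\mathcal P_n\to\mathcal P$, and for large $n$ the two sets contain the same endpoints of $I$.*

*Proof.* Grid measures approximate $\widehat\mu$ weakly, so the grid minimizers form a minimizing sequence. They converge weakly to $\widehat\mu$, and their residuals $r_n$ converge to $r$ in $C^2$. We have $r_n\le0$ on the grid, with equality on the support.

By (S), the support eventually lies in $\bigcup U_z$. It meets every $U_z$, because $\widehat\mu(\{z\})>0$. If $z$ is interior, strict concavity allows at most two support points in $U_z$, with no grid point between them. If $z$ is an endpoint, monotonicity allows only $z$ itself. ∎

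**Definition 2.4.** A random finite set is a *Pfaffian point process* with $2\times2$ matrix kernel $\mathbf K$ and reference measure $\nu$ if, for every $m$ and every measurable $f\ge0$ that vanishes when two arguments coincide,

$$\mathbb E\sum f(v_1,\dots,v_m)=\int f\,\rho_m\,d\nu^{\otimes m},\qquad \rho_m(v_1,\dots,v_m)=\operatorname{Pf}\,[\mathbf K(v_i,v_j)]_{i,j=1}^m.$$

The sum is over ordered $m$-tuples of distinct points of the set.

We need two facts about $X$, restated from [12, Lemma 4.2 and Theorem 2.6] in the variable $u$.

**Theorem 2.5 (Matsumoto–Shirai).**

(a) *The conditional covariance of $X$ given its values on a finite set $W$ is*

$$B_W(u)B_W(v)G(u,v),\qquad B_W(u)=\prod_{w\in W}\tanh\frac{u-w}{2}.$$

(b) *For $v_1<\dots<v_{2m}$,*

$$\mathbb E\prod_{i=1}^{2m}\operatorname{sgn}X(v_i)=\operatorname{Pf}\Big[\frac2\pi\arcsin G(v_i,v_j)\Big]_{i<j}.$$

### 2.2. Pfaffians applied to NMR

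Define

$$g(t)=\frac1{2\pi}\operatorname{sech}\frac t2,\qquad q(t)=\frac1\pi\arctan e^{-t/2},\qquad a(t)=\frac14-q(t).$$

Then $g$ is an even probability density, $a$ is odd, and $a'=-q'=g/2$. The Fourier transform of $g$ is $\operatorname{sech}\pi\xi$, and $(g*g)(t)=t/(2\pi^2\sinh(t/2))$. Put

$$D_0(t)=a(t)-(g*a)(t)=\frac12\int_0^t(g-g*g),$$

$$D_1(u,v)=q(u)q(v)-\int_0^\infty g(u+w)\,q(v+w)\,dw,$$

$$D(u,v)=D_0(v-u)+D_1(u,v)-D_1(L-u,L-v).$$

For $u\in I$, let

$$H(u,v)=g(v-u)\quad(0<v<L),\qquad H(u,0)=q(u),\qquad H(u,L)=q(L-u).$$

Finally, let $\nabla_u$ mean $\partial/\partial u$ if $0<u<L$, and the zero operator if $u\in\{0,L\}$. We can now state the central theorem.

**Theorem 2.6.** *Let $\mu_0=0$. Then $\mathcal P$ is a Pfaffian point process on $[0,L]$, with reference measure $\nu=du+\delta_0+\delta_L$ and kernel*

$$\mathbf K(u,v)=\begin{pmatrix}D(u,v)&H(u,v)-\nabla_vD(u,v)\\[2pt]-H(v,u)-\nabla_uD(u,v)&\ \nabla_vH(v,u)-\nabla_uH(u,v)+\nabla_u\nabla_vD(u,v)\end{pmatrix}. \tag{2.3}$$

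*All exponential moments of $|\mathcal P|$ are finite, so these correlation functions determine its law.*

The second theorem shows that the same process appears in the presence of a strong signal.

**Theorem 2.7.** *Let $\mu_0=\sum_{l=1}^kw_l\delta_{\theta_l}$, with $w_l>0$ and distinct $\theta_l\in(0,L)$, and let $B=B_{\{\theta_1,\dots,\theta_k\}}$. There is a process $\widetilde X$, determined by $X$ and having the same law, with the following property. Let $\sum_j\widetilde w_j\delta_{z_j}$ minimize (2.1) for $Y=\widetilde X$, so that $\{z_j\}$ has the law in Theorem 2.6. Then almost surely, for all sufficiently small $\sigma$, the fit to $G\mu_0+\sigma X$ consists of exactly*

- *one atom at $\theta_l+O(\sigma)$, of mass $w_l+O(\sigma)$, for each $l$;*
- *one atom at $z_j+O(\sigma)$, of mass $\sigma\widetilde w_j/B(z_j)^2+O(\sigma^2)$, for each $j$.*

*The threshold for $\sigma$ and the implied constants depend on $\mu_0$ and on the noise.*

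The proof of Theorem 2.6 rests on a key lemma, which solves the problem on a grid.

**Lemma 2.8.** *Let $n\ge3$ be odd and $u_1<\dots<u_n$. Let $S$ index the support of the minimizer of (2.1) on this grid when $Y=X$. Define skew-symmetric matrices $A,\Delta$, indexed by $0,\dots,n$, by*

$$A_{ij}=a(u_j-u_i),\qquad A_{0j}=\tfrac14\qquad(1\le i,j\le n),$$

$$(\Delta x)_i=x_{i-1}-x_{i+1},\qquad\text{where } x_{-1}=-x_n,\quad x_{n+1}=-x_0.$$

*Then for $Z=\operatorname{diag}(1,z_1,\dots,z_n)$,*

$$\Big(\mathbb E\prod_{i\in S}z_i\Big)^2=\det\big(\mathrm{Id}+\Delta(ZAZ-A)\big), \tag{2.4}$$

*and for every $W\subset\{1,\dots,n\}$,*

$$\Pr(W\subset S)=\operatorname{Pf}\begin{bmatrix}(A-A\Delta A)_{ij}&(A\Delta)_{ij}\\-(\Delta A)_{ij}&\Delta_{ij}\end{bmatrix}_{i,j\in W}. \tag{2.5}$$

The lemma is proved in Appendix A. Its kernel does not pass directly to a continuum limit, because adjacent pairs survive as the grid is refined. The main point below is that merging those pairs preserves the Pfaffian form in the limit.

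**Proof of Theorem 2.6.** Since $\mu_0=0$, scaling $Y$ does not change the support, so take $\sigma=1$. We apply Lemma 2.8 to the uniform grids of Lemma 2.3.

*Step 1: the entries of (2.5).* For $1\le i\le n$, write $u=u_i$ and $\bar u=L-u$. The definition of $\Delta$ gives

$$(A\Delta)_{ij}=\begin{cases}q(u)-q(\bar u),&j=0,\\ q(u-h),&j=1,\\ a(u_j+h-u)-a(u_j-h-u),&1<j<n,\\ q(\bar u-h),&j=n.\end{cases} \tag{2.6}$$

Regard these as functions of $u$. The entries for $j=1,n$, and the entries for $1<j<n$ divided by $h$, differ from $H(u,u_j)$ by $O(h)$ in each $C^m$ norm, uniformly in $j$.

Multiplying by $A$ produces a Riemann sum. For $i,j\ge1$, the entry $(A\Delta A)_{ij}$ is therefore the value at $(u_i,u_j)$ of a function that converges in $C^2(I^2)$ to

$$\tfrac14\big(q(u)-q(\bar u)\big)+q(u)a(v)-q(\bar u)a(\bar v)+\int_0^Lg(w-u)\,a(v-w)\,dw.$$

The integral equals

$$(g*a)(v-u)-\int_0^\infty g(u+w)a(v+w)\,dw+\int_0^\infty g(\bar u+w)a(\bar v+w)\,dw.$$

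Substitute $a=\frac14-q$ and $\int_u^\infty g=2q(u)$. The limit becomes $(g*a)(v-u)-D_1(u,v)+D_1(\bar u,\bar v)$. Hence

$$(A-A\Delta A)_{ij}=D^{(n)}(u_i,u_j),\qquad D^{(n)}\to D\ \text{ in } C^2(I^2). \tag{2.7}$$

*Step 2: merging adjacent points.* Define a skew form $\omega$ on formal vectors $\chi_i,\psi_i$ by

$$\omega(\chi_i,\chi_j)=(A-A\Delta A)_{ij},\qquad\omega(\chi_i,\psi_j)=(A\Delta)_{ij},\qquad\omega(\psi_i,\psi_j)=\Delta_{ij}.$$

The bracket $[x_1,\dots,x_{2m}]=\operatorname{Pf}[\omega(x_i,x_j)]$ is multilinear and alternating. By (2.5), $\Pr(W\subset S_n)$ is the bracket with one block $\chi_i,\psi_i$ for each $i\in W$. Put $\chi_i'=(\chi_{i+1}-\chi_i)/h$ and

$$\phi_i=\psi_i/h-\chi_i'\quad(1<i<n),\qquad\phi_1=\psi_1,\qquad\phi_n=\psi_n.$$

Fix $\delta>0$. Take grid points $u_{i_1},\dots,u_{i_m}$ at mutual distance at least $\delta$, of which $m_0$ lie in $[\delta,L-\delta]$ and the rest are endpoints. For an interior index,

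$$\mathbf 1\{u_i\in\mathcal P_n\}=\mathbf 1\{i\in S_n\}-\mathbf 1\{i,i+1\in S_n\}.$$

Expand the product of these indicators and take expectations. In each resulting bracket, an interior index contributes one of the two blocks

$$[\dots,\chi_i,\psi_i,\dots]=h\,[\dots,\chi_i,\psi_i/h,\dots],$$

$$[\dots,\chi_i,\psi_i,\chi_{i+1},\psi_{i+1},\dots]=-h\,[\dots,\chi_i,\chi_i',\psi_i,\psi_{i+1},\dots].$$

After the factor $h^{m_0}$ is removed, all pairings are bounded. This follows from (2.6), (2.7), and the vanishing of $\Delta_{ij}$ between different blocks.

In a block of the second kind, $\omega(\psi_i,\psi_{i+1})=-1$, and every other pairing involving $\psi_i$ or $\psi_{i+1}$ is $O(h)$. Up to an error $O(h^{m_0+1})$ in the whole bracket, that block can thus be replaced by $h\,[\dots,\chi_i,\chi_i',\dots]$. Summing the terms by multilinearity gives

$$\Pr(u_{i_1},\dots,u_{i_m}\in\mathcal P_n)=h^{m_0}\big([\chi_{i_1},\phi_{i_1},\dots,\chi_{i_m},\phi_{i_m}]+O(h)\big).$$

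By Step 1, the pairings of these vectors approach the entries of (2.3). Therefore, uniformly over the tuples considered,

$$\Pr(u_{i_1},\dots,u_{i_m}\in\mathcal P_n)=h^{m_0}\big(\operatorname{Pf}[\mathbf K(u_{i_b},u_{i_c})]_{b,c=1}^m+o(1)\big). \tag{2.8}$$

*Step 3: passage to the limit.* Fix $z>1$ and take all $z_i=z$ in (2.4). Rows $2,\dots,n-1$ of $\Delta(ZAZ-A)$ have entries $O(h)$, and the other three rows have bounded entries. So the sum over rows of the largest absolute entry is at most a constant $C$ independent of $n$. Expansion in principal minors and Hadamard's inequality give

$$\big(\mathbb E z^{|S_n|}\big)^2\le\sum_{m\ge0}\frac{m^{m/2}C^m}{m!}<\infty.$$

Thus every power of $|\mathcal P_n|$ is uniformly integrable, and $\mathbb Ez^{|\mathcal P|}<\infty$ by Fatou's lemma.

Regard $I$ as the disjoint union of $\{0\}$, $(0,L)$, and $\{L\}$. Let $f$ be continuous with compact support in its space of distinct $m$-tuples. By Lemma 2.3 and uniform integrability, $\mathbb E\sum_{\mathcal P_n}f\to\mathbb E\sum_{\mathcal P}f$. By (2.8), the same expectations converge to $\int f\operatorname{Pf}[\mathbf K]\,d\nu^{\otimes m}$. Such functions $f$ determine the correlation measures. ∎

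**Proof of Theorem 2.7.** We construct a solution of (2.2) with the implicit function theorem, in the manner of Duval and Peyré [6].

For a smooth function $f$, let $\Pi f$ be $f$ minus the unique linear combination of the functions $G(\cdot,\theta_l)$ and $\partial_2G(\cdot,\theta_l)$ that matches $f$ and $f'$ at all the $\theta_l$. Then $\Pi X$ is the residual of $X$ given all $X(\theta_l),X'(\theta_l)$. Apply Theorem 2.5(a) to the points $\theta_l,\theta_l+\varepsilon$ and let $\varepsilon\to0$. The covariance of $\Pi X$ is

$$\big(\Pi G(\cdot,v)\big)(u)=B(u)^2B(v)^2G(u,v). \tag{2.9}$$

Hence $\widetilde X=\Pi X/B^2$, which extends analytically across the $\theta_l$, has the law of $X$. Let $\widetilde r$ be the residual of its fit. Almost surely $\widetilde r$ is nondegenerate with zeros $z_j$, by Lemma 2.2, and no $z_j$ equals any $\theta_l$, by Theorem 2.6.

Consider the trial measure and its scaled residual

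$$\mu=\sum_l(w_l+\sigma\beta_l)\,\delta_{\theta_l+\sigma\gamma_l}+\sigma\sum_jc_j\delta_{\zeta_j},\qquad\varrho=X-\frac{G(\mu-\mu_0)}{\sigma},$$

where $\zeta_j=z_j$ is held fixed if $z_j$ is an endpoint. We require $\varrho=0$ at every atom and $\varrho'=0$ at every interior atom. This is a square system in $(\beta,\gamma,c,\zeta)$. It extends smoothly through $\sigma=0$, where

$$\varrho=X-\sum_l\big(\beta_lG(\cdot,\theta_l)+w_l\gamma_l\,\partial_2G(\cdot,\theta_l)\big)-\sum_jc_jG(\cdot,\zeta_j).$$

At $\sigma=0$, take $\zeta_j=z_j$ and $c_j=\widetilde w_j/B(z_j)^2$. Choose $\beta,\gamma$ so that $\varrho=\varrho'=0$ at each $\theta_l$. By (2.9),

$$\varrho=\Pi\Big(X-\sum_jc_jG(\cdot,z_j)\Big)=B^2\,\widetilde r.$$

This solves the system. Moreover, $\varrho$ is nondegenerate, and its zeros are exactly the $\theta_l$ and the $z_j$.

In the Jacobian at this solution, divide the column for $\gamma_l$ by $w_l$ and the column for $\zeta_j$ by $c_j$. The result is $-\Gamma+\Lambda$. Here $\Gamma$ is the covariance matrix of the values and derivatives of $X$ that occur in the equations. The matrix $\Lambda$ is diagonal, and its only nonzero entries are $\varrho''(z_j)/c_j<0$ for interior $z_j$. Thus $-\Gamma+\Lambda$ is negative definite, and the solution continues smoothly to small $\sigma$.

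By (S), the continued function $\varrho$ is still nonpositive, and the masses remain positive for small $\sigma>0$. So (2.2) holds, and the trial measure is the unique minimizer. ∎

**Remark 1.** To leading order, the true spectrum affects the law of the spurious peaks only through the factor $B(z_j)^{-2}$ in their masses. They are no more frequent near a true line than they would be without it, but they are much larger there.

**Remark 2.** As $\sigma\to0$, the probability that the fit has exactly $k$ peaks tends to $\Pr(X<0\text{ on }I)$. This persistence probability is $\exp(-(3/16+o(1))L)$ as $L\to\infty$ [8, 15].

## 3. Numerical considerations

We now extract the quantities that matter when reading a spectrum. Throughout this section, $\mathcal P$ is the process of Theorem 2.6 and $R=|\mathcal P|$. All numerical values are evaluations of exact formulas.

### 3.1. Number of peaks

**Corollary 3.1.** *Each endpoint belongs to $\mathcal P$ with probability $1/4$, and both do with probability $1/16-q(L)^2$. The density of interior peaks is*

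$$\rho_1(u)=\rho+\eta(u)+\eta(L-u),\qquad\rho=\frac{\pi+2}{4\pi^2},\qquad\eta(u)=\frac{\arctan e^{-u/2}-e^{-u/2}}{4\pi^2\cosh(u/2)}.$$

*Consequently,*

$$\mathbb ER=\frac9{16}+\frac L{4\pi}+\frac1{\pi^2}\log\cosh\frac L2-q(L)^2. \tag{3.1}$$

*Proof.* At an endpoint, $\mathbf K_{12}(u,u)=q(0)=1/4$. Since $\mathbf K_{22}(0,L)=0$, the Pfaffian for both endpoints is $1/16-H(0,L)H(L,0)$.

In the interior, $\rho_1(u)=g(0)-\partial_2D(u,u)$. We have $g(0)-D_0'(0)=\rho$ and

$$-\partial_2D_1(u,u)=\frac12q(u)g(u)-\frac12\int_u^\infty g^2=-q(u)q'(u)-\frac{1-\tanh(u/2)}{4\pi^2}=\eta(u).$$

Integrating $\rho_1$ and adding $1/2$ for the endpoints gives (3.1). ∎

| Decades in the fitting range, $L/\log10$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Mean number of spurious peaks | 0.792 | 1.092 | 1.392 | 1.692 |

Since $-0.0055<\eta<0$, the interior density is close to $\rho\approx0.1302$ and never exceeds it. For example, an interior window that spans a factor of four in relaxation time contains a point of $\mathcal P$ with probability at most $\rho\log4<0.181$.

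### 3.2. Spacing and fluctuations

The function $D_1$ and its derivatives are $O(e^{-(u+v)/2})$. Far from both endpoints, the kernel therefore approaches a function of $t=v-u$ alone,

$$\begin{pmatrix}D_0(t)&s(t)\\-s(t)&g'(t)+s'(t)\end{pmatrix},\qquad s(t)=g(t)-D_0'(t)=\frac1{4\pi\cosh(t/2)}+\frac t{4\pi^2\sinh(t/2)}.$$

The corresponding pair correlation is

$$\rho_2(t)=\rho^2-s(t)^2-D_0(t)\big(g'(t)+s'(t)\big)=\frac{3\pi-2}{48\pi^3}\,t^2+O(t^4). \tag{3.2}$$

So spurious peaks repel each other quadratically.

**Corollary 3.2.** *As $L\to\infty$, we have $\operatorname{Var}R\sim 2L/(3\pi^2)$, and $(R-\rho L)/\sqrt L$ converges in law to $N\big(0,2/(3\pi^2)\big)$.*

*Proof.* The endpoints change $R$ by at most $2$, so it suffices to count interior peaks. Since $g$ and $g*g$ are even probability densities, $D_0(\pm\infty)=0$. It follows that all interior entries of $\mathbf K$ are bounded by $Ce^{-|u-v|/4}$, with $C$ independent of $L$.

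The variance is $\int\rho_1+\iint(\rho_2-\rho_1\otimes\rho_1)$, and the terms involving $D_1$ contribute $O(1)$. By (3.2) and integration by parts with $D_0'=g-s$, the variance equals

$$L\Big(\rho-\int_{\mathbb R}(2s^2-g^2)\Big)+O(1).$$

The integrals of $\operatorname{sech}^m\pi\xi$ for $m=2,3,4$ are $2/\pi$, $1/2$, and $4/(3\pi)$. Since $s=(g+g*g)/2$, Parseval's identity gives

$$\int g^2=\frac1{\pi^2},\qquad\int2s^2=\frac1{4\pi}+\frac5{6\pi^2}.$$

The coefficient of $L$ is therefore $2/(3\pi^2)$.

The $m$th factorial cumulant is the integral of those terms of the Pfaffian whose pairing connects all $m$ blocks. Integrating the exponential bound along a spanning tree shows that it is $O(L)$. Every ordinary cumulant is then $O(L)$, so after division of $R$ by $\sqrt L$ all cumulants of order at least three tend to zero. Together with $\mathbb ER=\rho L+O(1)$, this proves the limit by the method of moments. ∎

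## 4. Regularization and incomplete measurements

The algorithm in [5] adds a Tikhonov penalty and uses finitely many randomly chosen measurements. We show that the peaks are stable under each change.

**Proposition 4.1.** *Let $\varpi$ be positive and continuous on $I$, and let $f_\alpha$ minimize $\Phi(f\,du)+\frac\alpha2\int f^2\varpi\,du$ over nonnegative $f\in L^2(I)$. Almost surely, for all sufficiently small $\alpha>0$, the set $\{f_\alpha>0\}$ consists of exactly $|\mathcal P|$ intervals. They shrink to the points of $\mathcal P$, and their masses converge to those of $\widehat\mu$.*

The weight $\varpi$ accounts for our normalization of the columns in (1.2).

*Proof.* Nonnegative $L^2$ densities are weakly dense among nonnegative measures. So $f_\alpha\,du$ is minimizing for $\Phi$ as $\alpha\to0$, and it converges weakly to $\widehat\mu$. Thus $r_\alpha=Y-Gf_\alpha\to r$ in $C^2$.

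The optimality condition is $\alpha\varpi f_\alpha=\max(0,r_\alpha)$, as in [3]. By (S), the set $\{r_\alpha>0\}$ lies in $\bigcup U_z$ and meets each $U_z$ in an interval. Weak convergence shows that the mass of this interval tends to $\widehat\mu(\{z\})>0$. ∎

**Proposition 4.2.** *Let $X_n$ be smooth centered Gaussian processes whose covariances $G_n$ converge to $G$ on $I^2$ with all derivatives. Replace $G$ and $Y$ in (2.1) by $G_n$ and $Y_n=G_n\mu_0+\sigma X_n$. Then the support of any measurably chosen minimizer converges in law to $\mathcal P$. In particular, so does the number of peaks.*

*Proof.* The expected squared $H^3(I)$ norms of the $X_n$ are bounded, and $H^3$ embeds compactly in $C^2$. Hence $Y_n\to Y$ in law in $C^2$. By the extended continuous mapping theorem, it suffices to treat a deterministic sequence $Y_n\to Y$ whose limit satisfies the conclusion of Lemma 2.2.

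The kernels $G_n$ are eventually bounded below by a positive constant, so the minimizers have bounded mass. The objectives converge uniformly on sets of bounded mass. The minimizers therefore converge weakly to $\widehat\mu$, and their nonpositive residuals converge to $r$ in $C^2$. By (S), there is at most one atom in each $U_z$ and none elsewhere. By weak convergence, there is at least one in each. ∎

To apply this, fix the range of $y$ and take $u=\log y$, up to a translation. Keep each of the times $t_E,2t_E,\dots,N_2t_E$ independently with a fixed probability $\lambda>0$, and call the retained set $\Omega$. As $t_E\to0$ and $N_2t_E\to\infty$,

$$\frac{t_E}{\lambda}\sum_{\tau\in\Omega}\tau^me^{-x\tau}\longrightarrow\frac{m!}{x^{m+1}}\qquad(m\ge0,\ x>0)$$

in probability, since the mean is a Riemann sum and the variance is $O(t_E)$. Monotonicity in $x$ makes the convergence locally uniform.

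The inner products of the normalized columns thus converge in probability, with all derivatives, to $2\sqrt{yy'}/(y+y')=G(u,u')$. Proposition 4.2 applies along almost surely convergent subsequences, and hence to the whole sequence. In this limit, the peaks fitted to pure noise have the law of Theorem 2.6 whether one keeps all of the echoes or only 10% of them.

## 5. Conclusion

The spurious peaks of a nonnegative Laplace inversion have an explicit Pfaffian law. For line spectra at low noise, this law depends only on the fitting range. It gives a reference distribution against which an unexpected peak can be judged.

Two cases remain open. The first is the joint fit in (1.2), for which we have no analogue of Theorem 2.5. The second is a true spectrum with a continuous part, where the finite-dimensional argument of Theorem 2.7 does not apply.

## References

1. Azaïs JM, Wschebor M. Level Sets and Extrema of Random Processes and Fields. Wiley; Hoboken: 2009.
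2. Borodin A, Rains EM. Eynard–Mehta theorem, Schur process, and their Pfaffian analogs. J Stat Phys. 121(2005):291–317.
3. Butler JP, Reeds JA, Dawson SV. Estimating solutions of first kind integral equations with nonnegative constraints and optimal smoothing. SIAM J Numer Anal. 18(1981):381–397.
4. Canales-Rodríguez EJ, et al. Improved myelin water fraction estimation and uncertainty mapping in multicomponent T2 relaxometry via NNLS bootstrap aggregation. arXiv:2611.14395, 2026.
5. Cloninger A, Czaja W, Bai R, Basser PJ. Solving 2D Fredholm integral from incomplete measurements using compressive sensing. SIAM J Imaging Sci. 7(2014):1775–1798.
6. Duval V, Peyré G. Exact support recovery for sparse spikes deconvolution. Found Comput Math. 15(2015):1315–1355.
7. Duval V, Peyré G. Sparse regularization on thin grids I: The Lasso. Inverse Problems. 33(2017):055008.
8. FitzGerald W, Tribe R, Zaboronski O. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. Ann Probab. 50(2022):2409–2474.
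9. Groeneboom P. The concave majorant of Brownian motion. Ann Probab. 11(1983):1016–1027.
10. Kudô A. A multivariate analogue of the one-sided test. Biometrika. 50(1963):403–418.
11. Lindsay BG. The geometry of mixture likelihoods: A general theory. Ann Statist. 11(1983):86–94.
12. Matsumoto S, Shirai T. Correlation functions for zeros of a Gaussian power series and Pfaffians. Electron J Probab. 18(2013), no. 49. Numbering as in arXiv:1212.6108.
13. Peres Y, Virág B. Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process. Acta Math. 194(2005):1–35.
14. Polyanskiy Y, Wu Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
15. Poplavskyi M, Schehr G. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. Phys Rev Lett. 121(2018):150601.
16. Rains EM. Correlation functions for symmetrized increasing subsequences. arXiv:math/0006097, 2000.
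17. Stembridge JR. Nonintersecting paths, Pfaffians, and plane partitions. Adv Math. 83(1990):96–131.
18. Venkataramanan L, Song YQ, Hürlimann MD. Solving Fredholm integrals of the first kind with tensor product structure in 2 and 2.5 dimensions. IEEE Trans Signal Process. 50(2002):1017–1026.

## Appendix A. Proof of Lemma 2.8

We first add a finite point $u_0<u_1$ and work on the index set $N=\{0,\dots,n\}$, which has even size. Write $X_i=X(u_i)$ and $G_{ij}=G(u_i,u_j)$, and for now put $A_{ij}=a(u_j-u_i)$ for all $i,j\in N$. Let $S^+$ be the support of the fit on this grid. A set used as a subscript denotes a subvector or principal submatrix.

For $W\subset N$, define

$$\kappa_W(i)=(-1)^{|\{w\in W:\,w<i\}|},\qquad\kappa_W(T)=\prod_{i\in T}\kappa_W(i).$$

For skew-symmetric $U,V$ and $|W|$ even, the Pfaffian summation formula [17, Lemma 4.2] reads

$$\operatorname{Pf}(V-U)_W=\sum_{T\subset W,\ |T|\text{ even}}\kappa_W(T)\operatorname{Pf}U_T\operatorname{Pf}V_{W\setminus T}. \tag{A.1}$$

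**Lemma A.1.** *For every $W\subset N$,*

$$\Pr(S^+=W)=\Pr\big(\operatorname{sgn}X_i=\kappa_W(i)\ \forall i\in W\big)\,\Pr\big(\operatorname{sgn}X_i=\kappa_W(i)\ \forall i\in W^c\big).$$

*Proof.* By the optimality conditions, up to a null event, $S^+=W$ exactly when

$$G_W^{-1}X_W>0\qquad\text{and}\qquad X_i-\mathbb E[X_i\mid X_W]<0\quad(i\in W^c).$$

These two Gaussian vectors are independent. This is the classical factorization of [10].

Let $i<j$ lie in $W$. The corresponding coordinates of $G_W^{-1}X_W$ have correlation equal to minus the conditional correlation of $X_i,X_j$ given $X_{W\setminus\{i,j\}}$. By Theorem 2.5(a), this is

$$-(-1)^{|\{w\in W:\ i<w<j\}|}G_{ij}=\kappa_W(i)\kappa_W(j)G_{ij}.$$

By the same theorem, the second vector has correlations $\kappa_W(i)\kappa_W(j)G_{ij}$ for $i,j\in W^c$. Orthant probabilities of centered Gaussian vectors depend only on correlations and are unchanged by an overall sign. ∎

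Let $J$ be the skew-symmetric matrix with ones above the diagonal. All of its even principal Pfaffians equal $1$. Since $\frac2\pi\arcsin\operatorname{sech}(t/2)=1-4a(t)$ for $t>0$, the matrix in Theorem 2.5(b) is $C=J-4A$.

For signs $\varepsilon_i$ and $|W|$ even, expand $\prod_{i\in W}\frac12(1+\varepsilon_i\operatorname{sgn}X_i)$. Products of an odd number of signs have mean zero, so Theorem 2.5(b) and (A.1) give

$$\Pr(\operatorname{sgn}X_i=\varepsilon_i\ \forall i\in W)=2^{-|W|}\operatorname{Pf}(J-\Xi C\Xi)_W,\qquad\Xi=\operatorname{diag}\big(\varepsilon_i\kappa_W(i)\big).$$

We apply this to the two factors in Lemma A.1. For the first, $\Xi=\mathrm{Id}$, and the factor is $\operatorname{Pf}A_W$. For the second, $\kappa_W\kappa_{W^c}=\kappa_N$, so $\Xi$ is $\Sigma=\operatorname{diag}((-1)^i)$. That factor is

$$2^{-|W^c|}\operatorname{Pf}(J-\Sigma C\Sigma)_{W^c}=\kappa_N(W^c)\operatorname{Pf}(A-Q)_{W^c},\qquad Q=\tfrac14(J-\Sigma J\Sigma).$$

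Set $z_0=1$. Summing over even $W$ and using (A.1) again, we obtain

$$\mathbb E\Big[\prod_{i\in S^+}z_i\,;\ |S^+|\text{ even}\Big]=\operatorname{Pf}(Q+ZAZ-A).$$

Now let $u_0\to-\infty$. Then $A$ tends to the matrix in Lemma 2.8, and $G_{0j}\to0$ for $j\ge1$. The probabilities involved are continuous in the nonsingular matrix $G$. In the limit the minimization decouples, so $S^+$ consists of $S$ together with the index $0$, included independently with probability $1/2$. Hence

$$\mathbb E\prod_{i\in S}z_i=2\operatorname{Pf}(Q+ZAZ-A),\qquad\operatorname{Pf}Q=\tfrac12, \tag{A.2}$$

where the second identity is the case $Z=\mathrm{Id}$.

We have $(Qx)_i=\frac12\sum_{j-i\text{ odd}}\operatorname{sgn}(j-i)\,x_j$. Using this formula also for $i=-1$ and $i=n+1$, and recalling that $n$ is odd, we find

$$(Qx)_{i-1}-(Qx)_{i+1}=x_i,\qquad(Qx)_{-1}=-(Qx)_n,\qquad(Qx)_{n+1}=-(Qx)_0.$$

Thus $Q^{-1}=\Delta$, and squaring (A.2) proves (2.4).

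It remains to identify the correlation kernel, as in the theory of Pfaffian ensembles [2]. Write $Z=\mathrm{Id}+T$ with $T=\operatorname{diag}(0,t_1,\dots,t_n)$, and let $P_W$ be the right side of (2.5). The standard relation between a Fredholm Pfaffian and a determinant [16] gives

$$\Big(\sum_WP_W\prod_{i\in W}t_i\Big)^2=\det\begin{pmatrix}\mathrm{Id}+\Delta AT&-\Delta T\\(A-A\Delta A)T&\mathrm{Id}+A\Delta T\end{pmatrix}.$$

Adding $A$ times the first block row to the second turns the second into $(A+AT,\ \mathrm{Id})$. The determinant is therefore

$$\det\big(\mathrm{Id}+\Delta(AT+TA+TAT)\big)=\det\big(\mathrm{Id}+\Delta(ZAZ-A)\big).$$

By (2.4), this is also the square of

$$\mathbb E\prod_{i\in S}(1+t_i)=\sum_W\Pr(W\subset S)\prod_{i\in W}t_i.$$

The two polynomials have the same square and both have constant term $1$, so they are equal. Comparing coefficients proves (2.5). ∎
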